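# Outliers of U-Statistic Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the generalized correlation matrices of Benaych-Georges and Espana, built from an antisymmetric kernel of degree $d$, respond to hidden factors, for $n$ observations of $p\asymp n^{d-1}$ variables. In the Gaussian factor model, every *set* of at most $d-1$ factors undergoes its own phase transition, governed by the sum of their strengths, and releases an explicit binomial number of outliers. One supercritical factor gives exactly $\binom{n-2}{d-2}$ outliers, although for $d\ge3$ the population matrix is asymptotically a multiple of the identity. We also locate and count the outliers for non-Gaussian factor models.

## 1. Introduction

Pearson and Kendall correlation matrices are usually read through their largest eigenvalues: each eigenvalue detached from the bulk is attributed to a common factor. Benaych-Georges and Espana [BE] placed both matrices in a family indexed by an antisymmetric kernel $\phi$ of $d$ variables, the classical coefficients having degree $d=2$.

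For $n$ observations of $p\asymp n$ independent variables, they proved that the limiting spectrum is an affine image of the Marčenko–Pastur law, extending [MP] and [BLR]. For $d\ge3$ this limit is a single point, and they suggested using such degrees to recognize the null case at high ratios $p/n$ [BE, Remark 2.4]. This requires knowing what happens when the null fails. We therefore ask: *what does a hidden factor do to the spectrum of a correlation matrix of degree $d$?*

For sample covariance matrices, the answer is the transition of Baik, Ben Arous and Péché [BBP, BaS]: a factor creates one outlier if its strength exceeds a threshold, and none otherwise. The nonlinear spiked models of [GKKMZ, CWKM] also reduce to perturbations of finite rank. For rank correlations, the null edge is treated in [Bao], the regime $p\asymp n^2$ in [BES], and the bulk under dependence in [LWW, BBES]. For tensors built from i.i.d. data, the bulk and the edges are obtained in [Y, KNH]. To our knowledge, outliers have not been studied for kernels of degree $d\ge3$.

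We show that for $d\ge 3$ and $p\asymp n^{d-1}$, outliers correspond to sets of factors, and most of them come in clusters of diverging size. The table illustrates Theorem 2.1 for the correlation matrix of the kernel $\phi(x,y,z)=(y-x)(z-x)(z-y)$ with $p\sim n^2/2$. Its bulk is $[0,4]$.

| Strengths of the factors | Eigenvalues above the bulk |
|---|---|
| $3/2$ | none |
| $3/2$ and $3/2$ | one near $25/6$ |
| $4$ | $n-2$ near $9/2$ |
| $4$ and $4$ | $2(n-3)$ near $9/2$, and one near $25/4$ |

## 2. Main results

Let $(\mathcal S,\mu)$ be a probability space, $d\ge2$, and $\phi:\mathcal S^d\to\mathbb R$ measurable and antisymmetric. Consider an $\mathcal S$-valued array $(\mathsf X_i(k))_{i\in[n],k\in[p]}$, and write $\mathsf X_I(k)=(\mathsf X_i(k))_{i\in I}$. Sets of integers are always listed in increasing order. The matrices of [BE] are
$$\mathcal{COV}^\phi=\Big[\tbinom nd^{-1}\sum_{|I|=d}\phi(\mathsf X_I(k))\,\phi(\mathsf X_I(l))\Big]_{k,l\in[p]},\qquad \mathcal{COR}^\phi=D^{-1/2}\,\mathcal{COV}^\phi D^{-1/2},$$
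where $D$ is the diagonal part of $\mathcal{COV}^\phi$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a function. Set
$$m=d-1,\qquad \psi=\int\phi(x,\cdot)\,\mu(dx),\qquad \alpha=d\|\psi\|^2,\qquad\beta=\|\phi\|^2,\qquad N=\binom{n-1}{m}.$$
Thus $\psi$ is a function of $m$ variables. For $l\le m$ and $h_1,\dots,h_l\in L^2(\mu)$, define a function of $m-l$ variables by
$$\psi[h_1,\dots,h_l]=\int\psi(x_1,\dots,x_l,\cdot)\,h_1(x_1)\cdots h_l(x_l)\,\mu(dx_1)\cdots\mu(dx_l).$$
It is multilinear and alternating in the $h_i$.

In both theorems, $d$, $\mu$, $\phi$ and the number $s\ge0$ of factors are fixed, and we suppose that

- $\phi$ has finite moments of all orders under $\mu^{\otimes d}$, and $\alpha>0$;
- $p/N\to q\in(0,\infty)$ as $n\to\infty$.

Let $\lambda_+=(1+\sqrt q)^2$, and let
$$\mathcal L_q(\omega)=\begin{cases}(1+\omega)(q+1/\omega)&\text{if }\omega>q^{-1/2},\\ \lambda_+&\text{if }0\le\omega\le q^{-1/2}.\end{cases}$$

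**Theorem 2.1.** *Let $\mu=\mathcal N(0,1)$ and*
$$\mathsf X_i(k)=Z_i(k)+\frac1{\sqrt n}\sum_{a=1}^sb_a(k)F_a(i),$$
*where the $Z_i(k)$ and $F_a(i)$ are independent standard Gaussian variables. Suppose that the loadings $b(k)\in\mathbb R^s$ are deterministic and uniformly bounded, and that $\frac1p\sum_kb(k)b(k)^{\mathsf T}\to\operatorname{Diag}(\theta_1,\dots,\theta_s)$. Put $c=\|\psi[\mathrm{id}]\|^2/\|\psi\|^2$, where $\mathrm{id}(x)=x$.*

*Form the list $\omega_1\ge\omega_2\ge\cdots$ by taking, for each $S\subset[s]$ with $1\le|S|\le d-1$,*
$$\text{the number }\ c\sum_{a\in S}\theta_a\quad\text{repeated}\quad\binom{n-1-s}{d-1-|S|}\ \text{ times},$$
*and completing with zeros. Then the following hold in probability.*

*(i) The empirical spectral distribution of $\mathcal{COV}^\phi$ converges weakly to the law $\mathbb{MP}_q^{\alpha,\beta-\alpha}$ of Section 4.1, and $\|\mathcal{COR}^\phi-\beta^{-1}\mathcal{COV}^\phi\|\to0$.*

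*(ii) For every sequence $j_n=o(p)$,*
$$\max_{j\le j_n}\big|\lambda_j(\mathcal{COV}^\phi)-\alpha\mathcal L_q(\omega_j)-(\beta-\alpha)\big|\to0.$$

*(iii) Suppose that $d\ge3$. Then $\|\mathbb E\,\mathcal{COV}^\phi-\beta\mathbf I\|\to0$. Moreover, for $\varepsilon>0$ and deterministic unit vectors $v\in\mathbb R^p$, the projection of $v$ on the span of all eigenvectors of $\mathcal{COV}^\phi$ with eigenvalue above $\alpha\lambda_++\beta-\alpha+\varepsilon$ tends to zero in norm.*

Only $O(n^{d-2})=o(p)$ of the $\omega_j$ are nonzero. Hence (ii) locates every eigenvalue above the bulk, and gives the exact size of each cluster with probability tending to one.

The next theorem allows the factors to act on the law of each variable in an arbitrary way. The factors are now frozen. The $\mathsf X_i(k)$ are independent, with densities $1+u_{ik}$ with respect to $\mu$, and
$$\max_k\sum_{i=1}^n\|u_{ik}-\hat u_{ik}\|^2\to0,\qquad\text{where}\quad\hat u_{ik}=\sum_{a=1}^sf_a(i)\,g_{ak}.\tag{1}$$
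Here $f_1,\dots,f_s\in\mathbb R^n$ are orthonormal, orthogonal to $\mathbf 1=(1,\dots,1)$, and $\max_{a,i}|f_a(i)|\to0$. The $g_{ak}$ are centered functions, uniformly bounded in $L^2(\mu)$. All of these may depend on $n$.

If $w$ is a vector indexed by sets and $L,K$ are disjoint, let $w_{L,K}$ be $w_{L\cup K}$ multiplied by the sign of the permutation sorting the list $(L,K)$. Put $w_{L,K}=0$ if $L\cap K\ne\emptyset$. For $1\le j\le\min(s,m)$, define a positive semidefinite matrix $\mathsf T_j$, indexed by the $j$-subsets of $[s]$, by
$$w^{\mathsf T}\mathsf T_jw=\frac1{p\|\psi\|^2}\sum_{k=1}^p\ \sum_{\substack{K\subset[s]\\|K|<j}}\Big\|\sum_{\substack{L\subset[s]\\|L|=j-|K|}}w_{L,K}\,\psi\big[(g_{ak})_{a\in L}\big]\Big\|^2.\tag{2}$$

**Theorem 2.2.** *Under (1), conclusions (i) and (ii) of Theorem 2.1 hold when the list $\omega_1\ge\omega_2\ge\cdots$ consists of the eigenvalues of the matrices $\mathsf T_j$, those of $\mathsf T_j$ being repeated $\binom{n-1-s}{m-j}$ times, completed with zeros.*

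At smaller ratios $p/n$, antisymmetry can instead hide arbitrarily strong factors, provided that they take few values. The standing assumptions are dropped in the next statement, and $\mathbf D_0$ is the map setting the diagonal of a matrix to zero.

**Proposition 2.3.** *Let $\phi$ be bounded and $1\le\kappa<d$. Draw laws $\mu_{ik}$ at random in any way such that, for each $k$, at most $\kappa$ of $\mu_{1k},\dots,\mu_{nk}$ are distinct. Then draw the $\mathsf X_i(k)\sim\mu_{ik}$ independently. The matrix $\mathbb E\,\mathcal{COV}^\phi$ is diagonal, and if $p\le n^{d-\kappa-\delta}$ for some $\delta>0$, then $\mathbb E\|\mathbf D_0(\mathcal{COV}^\phi)\|\to0$.*

**Remark 2.4.** For $d=2$, only singletons $S$ occur, and we recover the classical transition. In general, an outlier exists exactly when the sum of the $\min(s,d-1)$ largest $\theta_a$ exceeds $1/(c\sqrt q)$. So for $d\ge3$, factors that are separately too weak can create an outlier together.

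**Remark 2.5.** Expanding $\psi$ in antisymmetrized products of Hermite polynomials gives $c\le1/(d-1)$. Equality holds for the Vandermonde kernel $\prod_{i<j}(x_j-x_i)$, for which $\alpha=\beta$. Its sign gives Kendall's $\tau$ when $d=2$, with $c=3/\pi$. When $d=3$ it gives the circular rank correlation of [FL], with $\alpha=\beta=1$ and $c=(2\sqrt3-3)/\pi$.

**Remark 2.6.** Strengths add in Theorem 2.1 because all the factors shift the mean. Factors of different kinds can also multiply. Take $\mu=\mathcal N(0,1)$ and the Vandermonde kernel with $d=3$. With a mean factor $g_{1k}=\sqrt{\theta_1}\,x$ and a volatility factor $g_{2k}=\sqrt{\theta_2/2}\,(x^2-1)$, formula (2) gives
$$\mathsf T_1=\tfrac12\operatorname{Diag}(\theta_1,\theta_2),\qquad\mathsf T_2=\tfrac12(\theta_1+\theta_2+\theta_1\theta_2).$$

**Remark 2.7.** These results limit the use of $d\ge3$ for recognizing the null case. By Theorem 2.1(iii), the outlier eigenvectors are asymptotically orthogonal to the loadings. The outliers appear when the covariance matrix of the data has spikes of order $p/n$, whereas the sample covariance matrix reacts at order $\sqrt{p/n}$ [BKYY]. Finally, let $\mathsf X_i(k)=Z_i(k)+\sigma_i$ with independent random signs $\sigma_i$. All Pearson correlations equal $1/2$. Yet for bounded $\phi$, $d\ge4$ and $p\asymp n$, Proposition 2.3 shows that $\mathcal{COV}^\phi$ is asymptotically diagonal in operator norm.

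**Remark 2.8.** The central step is Lemma 3.2. Each variable is represented by a vector in $\bigwedge^{d-1}\mathbb R^n$, and a factor $f$ increases its second moment in *all* the directions $f\wedge w$.

These vectors have dependent coordinates, and their quadratic forms can fluctuate much more than in the independent case. The exact separation theorem [BS] and the local laws [FMPW, MM] therefore do not cover them. We bound the edge by the barrier method of [BSS, SV], with a variant of the regularity shifts of [CT]. The bulk law follows the argument of [BZ]. The diverging number of outliers is handled with the matrix Efron–Stein inequality of [PMT].

## 3. Proofs

### 3.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. Constants and error terms are uniform in $k$. Matrix errors are measured in operator norm.

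Vectors indexed by the $j$-subsets of $[n]$ are identified with elements of $\bigwedge^j\mathbb R^n$, through the orthonormal basis $e_J=\bigwedge_{i\in J}e_i$. For a kernel $h$ of $j$ variables, put
$$U_k(h)=\sum_{|J|=j}h(\mathsf X_J(k))\,e_J.$$
We call $h$ *degenerate* if its $\mu$-integral in any one variable vanishes. Let
$$E=\textstyle\bigwedge^m(\mathbf 1^\perp),\qquad E_0=\bigwedge^m(\{\mathbf 1,f_1,\dots,f_s\}^\perp),\qquad E_1=E\ominus E_0,$$
with orthogonal projections $\Pi$, $P_0$, $P_1$. Then $\dim E=N$ and $\dim E_1=O(N/n)$. The blocks of an operator $H$ on $E_0\oplus E_1$ are denoted by $H_{00},H_{01},H_{10},H_{11}$.

### 3.2. Proof of Theorem 2.2

We deduce the theorem from five lemmas, proved in Sections 3.4–3.8.

Integrating $\phi$ in two variables gives zero by antisymmetry, so $\psi$ is degenerate. The kernel
$$\chi(x_1,\dots,x_d)=\phi(x_1,\dots,x_d)-\sum_{l=1}^d(-1)^{l-1}\psi\big((x_i)_{i\ne l}\big)$$
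is antisymmetric and integrates to zero in $x_1$, so it is degenerate too. This is the Hoeffding decomposition of $\phi$. Its $d+1$ terms are orthogonal, and therefore
$$U_k(\phi)=\mathbf 1\wedge U_k(\psi)+U_k(\chi),\qquad\|\chi\|^2=\beta-\alpha.\tag{3}$$

**Lemma 3.1.** *Let $h$ be a degenerate kernel of $j$ variables with all moments finite. For $r\ge2$ and deterministic matrices $B$,*
$$\|BU_k(h)\|_r\le C_r\|B\|_{\rm F},\qquad\big\|U_k(h)^{\mathsf T}BU_k(h)-\|h\|^2\operatorname{Tr}B\big\|_r\le C_r\,n^{(j-1)/2}\|B\|_{\rm F}.$$

Define independent vectors of $E$ by $y_k=\Pi U_k(\psi)/(\|\psi\|\sqrt N)$. Let $W$ be the matrix with columns $y_k$, and let $H=WW^{\mathsf T}$. Lemma 3.1 gives
$$\|By_k\|_r\le\frac{C_r\|B\|_{\rm F}}{\sqrt N},\qquad\Big\|y_k^{\mathsf T}By_k-\frac{\operatorname{Tr}B}N\Big\|_r\le\frac{C_r\|B\|_{\rm F}}{\sqrt{nN}}.\tag{4}$$

**Lemma 3.2.** *There are uniformly bounded positive semidefinite operators $\Theta_k$ on $E$, vanishing on $E_0$, such that*
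$$N\,\mathbb E[y_ky_k^{\mathsf T}]=\mathbf I+\Theta_k+o(1).$$
*For $\Theta=\frac1p\sum_k\Theta_k$, the block $\Theta_{11}$ is the orthogonal direct sum over $j$ of $\binom{n-1-s}{m-j}$ copies of $\mathsf T_j$.*

**Lemma 3.3.** *We have $\|H_{00}\|\le\lambda_++o_{\mathbb P}(1)$ and $\|H\|=O_{\mathbb P}(1)$.*

Let $G$ be the Cauchy transform defined in Section 4.1. Consider the following operators on $E_1$:
$$\Sigma(z)=z-H_{11}-H_{10}(z-H_{00})^{-1}H_{01},\qquad\overline\Sigma(z)=\frac1{G(z)}-\frac q{1-G(z)}\,\Theta_{11}.$$

**Lemma 3.4.** *In probability, the empirical spectral distribution of $W^{\mathsf T}W$ converges to $\mathbb{MP}_q$, and $\|\Sigma(-t)-\overline\Sigma(-t)\|\to0$ for every $t>0$.*

**Lemma 3.5.** *In probability, $\|\mathcal{COV}^\phi-\alpha W^{\mathsf T}W-(\beta-\alpha)\mathbf I\|\to0$ and $\|D-\beta\mathbf I\|\to0$.*

Conclusion (i) follows from Lemmas 3.3–3.5. By Lemma 3.5 and Weyl's inequality, (ii) reduces to
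$$\max_{j\le j_n}|\lambda_j(H)-\mathcal L_q(\omega_j)|\to0\quad\text{in probability.}\tag{5}$$

Fix $x>x'>\lambda_+$ and a large constant $C$. On the event $\{\|H_{00}\|\le x',\ \|H\|\le C\}$, the functions
$$z\mapsto w^{\mathsf T}(\Sigma(z)-\overline\Sigma(z))w,\qquad|w|=1,$$
belong to one fixed locally bounded family of holomorphic functions on the connected set $\mathbb C\setminus[0,x']$.

For every $\varepsilon>0$ there is an $l$ with the following property: a member of this family that is bounded by $1/l$ at the first $l$ negative rationals, in a fixed enumeration, is bounded by $\varepsilon$ at $x$. Otherwise, Montel's theorem would give a holomorphic function vanishing at all negative rationals but not at $x$. Lemmas 3.3 and 3.4 therefore imply
$$\|\Sigma(x)-\overline\Sigma(x)\|\to0\quad\text{in probability.}\tag{6}$$

When $x-H_{00}$ is positive definite, $x-H$ and its Schur complement $\Sigma(x)$ have the same number of negative eigenvalues. By Section 4.1,
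$$\overline\Sigma(x)=\frac q{1-G(x)}\big(\mathcal L_q^{-1}(x)-\Theta_{11}\big),$$
and the prefactor is positive. The nonzero eigenvalues of $\Theta_{11}$ are the nonzero $\omega_j$, by Lemma 3.2. Hence (6) and Weyl's inequality show that, for each $\varepsilon>0$, with probability tending to one and simultaneously for all $j\le N$,
$$\mathcal L_q(\omega_j)\ge x+\varepsilon\ \Rightarrow\ \lambda_j(H)>x,\qquad\mathcal L_q(\omega_j)\le x-\varepsilon\ \Rightarrow\ \lambda_j(H)\le x.$$
As $\omega_1$ is bounded, applying this on finite grids of values of $x$ gives
$$\max_{j\le N}\big|\max(\lambda_j(H),\lambda_+)-\mathcal L_q(\omega_j)\big|\to0\quad\text{in probability.}$$
Finally, $\mathbb{MP}_q$ charges every neighborhood of $\lambda_+$, so $\lambda_{j_n}(H)\ge\lambda_+-o_{\mathbb P}(1)$. This proves (5). ∎

### 3.3. Proof of Theorem 2.1

*Parts (i) and (ii).* Apply Gram–Schmidt to $\mathbf 1,F_1,\dots,F_s$, obtaining $\mathbf 1/\sqrt n,f_1,\dots,f_s$. On events of probability tending to one, both $|f_a-F_a/\sqrt n|$ and $\max_i|F_a(i)|/\sqrt n$ are bounded by a deterministic sequence tending to zero. It suffices to work conditionally on an arbitrary sequence of values of $F$ in these events.

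The density of $\mathcal N(h,1)$ with respect to $\mu$ satisfies
$$\|e^{hx-h^2/2}-1-hx\|^2=e^{h^2}-1-h^2\le h^4\qquad(|h|\le1).$$
So (1) holds with $g_{ak}=b_a(k)\,\mathrm{id}$. These functions are proportional to one another, and $\psi[\cdot]$ is alternating. Thus only the terms with $|L|=1$ survive in (2), and
$$w^{\mathsf T}\mathsf T_jw=\frac cp\sum_{k}\sum_{|K|=j-1}\Big(\sum_aw_{\{a\},K}\,b_a(k)\Big)^2\longrightarrow c\sum_{|S|=j}w_S^2\sum_{a\in S}\theta_a.$$
Since $\mathcal L_q$ is continuous, Theorem 2.2 gives (i) and (ii).

*The population matrix.* Here we do not condition on $F$. The rows of the array are i.i.d. Gaussian vectors, with variances $\sigma_k^2=1+O(1/n)$ and correlations $r_{kl}=O(1/n)$. The density of $\mathcal N(0,\sigma_k^2)$ tends to $1$ in $L^2(\mu)$. So the diagonal entries of $\mathbb E\,\mathcal{COV}^\phi$, which equal $\|\phi(\sigma_k\,\cdot)\|^2$, tend to $\beta$ uniformly.

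The Hermite expansion of an antisymmetric function involves only multi-indices with distinct entries. These have total degree at least $\binom d2$. By Mehler's formula and Cauchy–Schwarz, the entry $(k,l)$, $k\neq l$, is therefore $O(|r_{kl}|^{\binom d2})$. The off-diagonal part has norm $O(p\,n^{-\binom d2})$, which tends to zero for $d\ge3$.

*The eigenvectors.* Condition on $F$ again. We use the estimates (7) and (10) below, with their notation. As $m\ge2$, we have $\psi[\hat u_J]=0$ for $|J|=m$. Hence $\mathbb E\,\psi(\mathsf X_J(k))=\psi[u_J]=O(\eta\tau_J)$, and so
$$|\mathbb Ey_k|=o(N^{-1/2}).$$
Let $Q=(t+W^{\mathsf T}W)^{-1}$ with $t>0$. Obtain $W^{(k)}$ and $v^{(k)}$ by deleting the $k$-th column of $W$ and the $k$-th entry of $v$. Block inversion gives
$$Q_{kk}=\frac1{t(1+y_k^{\mathsf T}R_ky_k)},\qquad(Qv)_k=Q_{kk}\,(v_k-y_k^{\mathsf T}\xi_k),$$
where $\xi_k=W^{(k)}(t+W^{(k)\mathsf T}W^{(k)})^{-1}v^{(k)}$ is independent of $y_k$ and has norm at most $t^{-1/2}$.

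By (10), the $Q_{kk}$ converge in $L^2$, uniformly in $k$, to one constant. By Lemma 3.4, this constant is $\int(t+x)^{-1}\,\mathbb{MP}_q(dx)$. Since $\|y_k^{\mathsf T}\xi_k\|_2=O(N^{-1/2})$ and $\mathbb E[y_k^{\mathsf T}\xi_k]=o(N^{-1/2})$, we get $\mathbb E[Q_{kk}\,y_k^{\mathsf T}\xi_k]=o(N^{-1/2})$. Using $\sum_k|v_k|\le\sqrt p$, we conclude that
$$\mathbb E[v^{\mathsf T}Qv]\to\int(t+x)^{-1}\,\mathbb{MP}_q(dx)\qquad(t>0).$$
So the mean spectral measure of $W^{\mathsf T}W$ in the direction $v$ converges to $\mathbb{MP}_q$.

Take a continuous $h:\mathbb R\to[0,1]$ equal to $0$ below $\alpha\lambda_++\beta-\alpha$ and to $1$ above this value plus $\varepsilon$. Then $v^{\mathsf T}h(\alpha W^{\mathsf T}W+\beta-\alpha)v\to0$ in probability. By Lemmas 3.3 and 3.5 and polynomial approximation of $h$, also $v^{\mathsf T}h(\mathcal{COV}^\phi)v\to0$. This proves (iii). ∎

### 3.4. Proof of Lemma 3.1

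The law of the $k$-th column of the array has a density with respect to $\mu^{\otimes n}$, of squared $L^2$ norm $\prod_i(1+\|u_{ik}\|^2)=O(1)$. By Cauchy–Schwarz, it suffices to prove the bounds, for all $r$, under $\mu^{\otimes n}$. The first is then Lemma 4.1.

For the second, write $U=U_k(h)$, so that $\mathbb E[UU^{\mathsf T}]=\|h\|^2\mathbf I$. The Hoeffding component of $U_JU_{J'}$ indexed by $K$ is bounded in $L^r$. It vanishes unless
$$J\triangle J'\subset K\subset J\cup J'.$$
Call such a pair $(J,J')$ admissible for $K$. If $K\ne\emptyset$, admissibility forces $J\setminus K=J'\setminus K$, and this set has at most $j-1$ elements. So there are $O(n^{j-1})$ admissible pairs for each $K$, while each pair is admissible for at most $4^j$ sets. Lemma 4.1 and Cauchy–Schwarz give
$$\|U^{\mathsf T}BU-\mathbb E\,U^{\mathsf T}BU\|_r^2\le C_r\sum_{K\ne\emptyset}\Big(\sum_{(J,J')\text{ admissible}}|B_{JJ'}|\Big)^2\le C_r'\,n^{j-1}\|B\|_{\rm F}^2.\qquad∎$$

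### 3.5. Proof of Lemma 3.2

We drop the index $k$ from $u_{ik}$, $\hat u_{ik}$ and $g_{ak}$. By (1), there is a positive sequence $\eta\to0$, independent of $k$, with $\sum_i\|u_i-\hat u_i\|^2\le\eta^4$ and $\|\hat u_i\|\le\eta$. Set
$$\tau_i=\|\hat u_i\|+\eta^{-1}\|u_i-\hat u_i\|,\qquad\tau_L=\prod_{i\in L}\tau_i,\qquad u_L=(u_i)_{i\in L},\qquad \hat u_L=(\hat u_i)_{i\in L}.$$
Then $\tau_i\le2\eta$ and $\sum_i\tau_i^2=O(1)$. Cauchy–Schwarz gives $\|\psi[h_1,\dots,h_l]\|_{L^4}\le\|\psi\|_{L^4}\prod_i\|h_i\|$. By multilinearity,
$$\|\psi[u_L]\|_{L^4}+\|\psi[\hat u_L]\|_{L^4}\le C\tau_L,\qquad\|\psi[u_L]-\psi[\hat u_L]\|_{L^4}\le C\eta\,\tau_L.\tag{7}$$

Let $w\in\bigwedge^m\mathbb R^n$, and expand $\langle w,U_k(\psi)\rangle^2$ over pairs $(J,J')$. Put $K=J\cap J'$, $L=J\setminus K$ and $L'=J'\setminus K$. Antisymmetry gives $w_J\psi(\mathsf X_J)=w_{L,K}\,\psi(\mathsf X_L,\mathsf X_K)$. As $\psi$ is degenerate, integrating $\psi(\mathsf X_L,\mathsf X_K)$ in $\mathsf X_L$ gives $\psi[u_L](\mathsf X_K)$. Hence
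$$\mathbb E\langle w,U_k(\psi)\rangle^2=\sum_{\substack{K,L,L'\text{ disjoint}\\|L|=|L'|=m-|K|}}w_{L,K}\,w_{L',K}\int\psi[u_L]\,\psi[u_{L'}]\prod_{i\in K}(1+u_i(x_i))\,\mu(dx_i).$$

We modify this sum in two ways.

First, $\prod_{i\in K}(1+u_i(x_i))=1+O(\eta)$ in $L^2$. By (7) and Hölder's inequality, each integral can be replaced by $\langle\psi[\hat u_L],\psi[\hat u_{L'}]\rangle$, with error $O(\eta\tau_L\tau_{L'})$.

Second, we add the corresponding terms with $L\cap L'\ne\emptyset$. With $J=K\cup L$ and $J'=K\cup L'$, such a term is $O(\eta\,|w_Jw_{J'}|\,\tau_{J\setminus J'}\tau_{J'\setminus J})$, because $\tau_{L\cap L'}=O(\eta)$. Each pair $(J,J')$ arises boundedly many times.

The total error is thus at most a constant times
$$\eta\sum_{J,J'}|w_Jw_{J'}|\,\tau_{J\setminus J'}\tau_{J'\setminus J}\le\eta\sum_K\Big(\sum_{J\supset K}|w_J|\,\tau_{J\setminus K}\Big)^2\le C\eta|w|^2.$$
The last step uses Cauchy–Schwarz and $\sum_{|L|\le m}\tau_L^2=O(1)$. The terms with $L=L'=\emptyset$ contribute $\|\psi\|^2|w|^2$. We obtain
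$$\|\psi\|^{-2}\,\mathbb E\langle w,U_k(\psi)\rangle^2=|w|^2+w^{\mathsf T}\Theta_kw+O(\eta|w|^2),\tag{8}$$
where $\Theta_k$ is defined by
$$w^{\mathsf T}\Theta_kw=\frac1{\|\psi\|^2}\sum_{l=1}^m\ \sum_{|K|=m-l}\Big\|\sum_{|L|=l}\langle w,e_L\wedge e_K\rangle\,\Psi_l(e_L)\Big\|^2.\tag{9}$$
Here $\Psi_l$ is the linear map on $\bigwedge^l\mathbb R^n$ given by $\Psi_l(v_1\wedge\dots\wedge v_l)=\psi[Av_1,\dots,Av_l]$, with $Av=\sum_a\langle v,f_a\rangle g_a$. Note that $Ae_i=\hat u_i$.

Formula (9) does not depend on the orthonormal basis $(e_i)$: the sum over $L$ is a contraction, and the sum over $K$ is a squared Hilbert–Schmidt norm. Evaluate it in an orthonormal basis $f_1,\dots,f_n$ extending $f_1,\dots,f_s$, with $f_n=\mathbf 1/\sqrt n$. Then $\Psi_l(f_L)=0$ unless $L\subset[s]$. Write
$$w=\sum_{I\subset[n]\setminus[s]}w^I\wedge f_I,\qquad w^I\in\textstyle\bigwedge^{m-|I|}\operatorname{span}(f_1,\dots,f_s).$$
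Group the terms of (9) according to $I=K\setminus[s]$. The group indexed by $I$ is the quadratic form (2) for the single variable $k$, with $j=m-|I|$, evaluated at $w^I$. No group has $|I|=m$.

Thus $\Theta_k$ is block diagonal in $I$, is uniformly bounded, and vanishes on $E_0$. The space $E$ is the sum of the blocks with $n\notin I$, and there are $\binom{n-1-s}{m-j}$ such sets of size $m-j$. Restricting (8) to $E$ and averaging over $k$ proves the lemma. ∎

### 3.6. Proof of Lemma 3.3

Put $z_k=P_0y_k$ and $H^{[k]}=\sum_{l\le k}z_lz_l^{\mathsf T}$, acting on $E_0$. For $x>\|H^{[k]}\|$, let $\Phi_k(x)=N^{-1}\operatorname{Tr}(x-H^{[k]})^{-1}$. Set $\sigma=1/(1+\sqrt q)$ and fix $0<\varepsilon<1-\sigma$.

Starting from $x_0=1/\sigma$, we construct numbers $x_k>\|H^{[k]}\|$ with $\Phi_k(x_k)\le\sigma$. Given $x_{k-1}$, let $x_k'$ be the smallest $x\ge x_{k-1}$ such that $-\Phi_{k-1}'(x)\le\sqrt n$. Set
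$$\Gamma=(x_k'-H^{[k-1]})^{-1},\qquad\Delta_k=\frac{1+\varepsilon}{1-\sigma-\varepsilon}\cdot\frac{z_k^{\mathsf T}\Gamma^2z_k}{\operatorname{Tr}\Gamma^2},\qquad x_k=x_k'+\Delta_k.$$
Say that step $k$ *succeeds* if $z_k^{\mathsf T}\Gamma z_k\le\sigma+\varepsilon$ and $\Delta_k\|\Gamma\|\le\varepsilon$. After a failure we stop, and set all later $\Delta_l$ to zero.

The matrix $\Gamma$ depends only on $z_1,\dots,z_{k-1}$. It satisfies $\operatorname{Tr}\Gamma\le N\sigma$ and $\|\Gamma\|_{\rm F}^2\le N\sqrt n$. Conditionally on the past, (4) gives
$$\|z_k^{\mathsf T}\Gamma z_k-N^{-1}\operatorname{Tr}\Gamma\|_r\le C_rn^{-1/4},\qquad\|\Delta_k\|_r\le C_r/N.$$
Since $N\ge n-1$, we also have $\|\Gamma\|\,\|\Delta_k\|_r=O(n^{-1/4})$. Taking $r$ large, all $p$ steps succeed with probability tending to one.

At a successful step, $\widetilde\Gamma=(x_k-H^{[k-1]})^{-1}$ commutes with $\Gamma$, and $(1+\varepsilon)^{-1}\Gamma\preceq\widetilde\Gamma\preceq\Gamma$. Thus $z_k^{\mathsf T}\widetilde\Gamma z_k<1$, which implies $x_k>\|H^{[k]}\|$. By the Sherman–Morrison formula and the choice of $\Delta_k$,
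$$N\big(\Phi_k(x_k)-\Phi_{k-1}(x_k')\big)=\frac{z_k^{\mathsf T}\widetilde\Gamma^2z_k}{1-z_k^{\mathsf T}\widetilde\Gamma z_k}-\Delta_k\operatorname{Tr}(\Gamma\widetilde\Gamma)\le0.$$
So the construction continues. By the definition of $x_k'$, we also get
$$\sqrt n\,(x_k'-x_{k-1})\le\Phi_{k-1}(x_{k-1})-\Phi_{k-1}(x'_k)\le\Phi_{k-1}(x_{k-1})-\Phi_k(x_k).$$
These bounds telescope to $\sum_k(x_k'-x_{k-1})\le\sigma/\sqrt n$.

By Lemma 3.2, $N\mathbb E[z_kz_k^{\mathsf T}]=\mathbf I+o(1)$ on $E_0$. The conditional mean of $\Delta_k$ is therefore at most $(1+\varepsilon+o(1))/(N(1-\sigma-\varepsilon))$, and its conditional variance is $O(N^{-2})$. Consequently,
$$\|H_{00}\|\le\frac1\sigma+\frac{q(1+\varepsilon)}{1-\sigma-\varepsilon}+o_{\mathbb P}(1).$$
As $\varepsilon\to0$, the constant on the right tends to $\lambda_+$.

Finally, $\|H\|\le\|H_{00}\|+\|P_1W\|^2$. We have $\mathbb E\|P_1W\|^2=O(1)$ by (4) and Lemma 4.2(a), since $\|P_1\|_{\rm F}^2=O(N/n)$. ∎

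### 3.7. Proof of Lemma 3.4

Fix $t>0$. Put $R=(t+H)^{-1}$, $R_k=(t+H-y_ky_k^{\mathsf T})^{-1}$ and $\gamma_n=N^{-1}\mathbb E\operatorname{Tr}R$.

*The mean of the resolvent.* Since $0\le\operatorname{Tr}(R_k-R)\le1/t$, the scalar Efron–Stein inequality gives $\operatorname{Var}(N^{-1}\operatorname{Tr}R)=O(1/N)$. Together with (4), this yields
$$\max_k\|y_k^{\mathsf T}R_ky_k-\gamma_n\|_2\to0.\tag{10}$$
Take expectations in the identity
$$\mathbf I=tR+\sum_k\frac{y_ky_k^{\mathsf T}R_k}{1+y_k^{\mathsf T}R_ky_k}.$$
For unit vectors $w,w'$, (4) gives $\|w^{\mathsf T}y_k\|_4\,\|y_k^{\mathsf T}R_kw'\|_4=O(1/N)$. By (10), replacing a denominator by $1+\gamma_n$ changes the expectation of its term by $o(1/N)$ in operator norm.

Also $0\preceq R_k-R\preceq R_ky_ky_k^{\mathsf T}R_k$, so $\mathbb ER_k=\mathbb ER+O(1/N)$. Independence of $y_k$ and $R_k$, with Lemma 3.2, now gives
$$\Big(t+\frac q{1+\gamma_n}(\mathbf I+\Theta)\Big)\mathbb ER=\mathbf I+o(1).\tag{11}$$
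As $\Theta$ is bounded and has rank $o(N)$, taking normalized traces gives $t\gamma_n+q\gamma_n/(1+\gamma_n)\to1$. The left side is strictly increasing in $\gamma_n\geq 0$, so (13) implies $\gamma_n\to-G(-t)$.

Thus $N^{-1}\operatorname{Tr}R\to-G(-t)$ in probability for every $t>0$. This proves the convergence of the spectral distribution of $H$, and hence that of $W^{\mathsf T}W$. Moreover, (11) and (13) give
$$\mathbb ER_{11}=-\overline\Sigma(-t)^{-1}+o(1).\tag{12}$$

*Concentration of the block $R_{11}$.* Set
$$w_k=P_1R_ky_k,\qquad \Xi_k=(R_k-R)_{11}=\frac{w_kw_k^{\mathsf T}}{1+y_k^{\mathsf T}R_ky_k}.$$
Let $\mathbb E_k$ denote integration in $y_k$. Since $(A-B)^2\preceq2A^2+2B^2$ for symmetric matrices, the variance proxy of $R_{11}$ in Lemma 4.3 satisfies
$$\mathcal V\preceq\sum_k\Xi_k^2+\sum_k\mathbb E_k\Xi_k^2.$$
As $\|P_1R_k\|_{\rm F}^2=O(N/n)$, (4) gives $\mathbb E_k|w_k|^{2r}\le C_rn^{-r}$. For the first sum, the identity $Ry_k=R_ky_k/(1+y_k^{\mathsf T}R_ky_k)$ shows that
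$$\sum_k\Xi_k^2=\sum_k|w_k|^2\,(Ry_ky_k^{\mathsf T}R)_{11}\preceq\max_k|w_k|^2\,(RHR)_{11}\preceq t^{-1}\max_k|w_k|^2\,\mathbf I.$$
For the second sum and any unit vector $w$, (4) gives
$$w^{\mathsf T}(\mathbb E_k\Xi_k^2)w\le\mathbb E_k\big[|w_k|^2\langle w,w_k\rangle^2\big]\le\frac C{nN}.$$
Thus $\mathbb E\|\mathcal V\|^r\le C_r\,p\,n^{-r}$. By Lemma 4.3,
$$\mathbb E\|R_{11}-\mathbb ER_{11}\|^{2r}\le C_r\,Np\,n^{-r},$$
which tends to zero for $r>2m$.

Block inversion gives $\Sigma(-t)=-(R_{11})^{-1}$. Since $\overline\Sigma(-t)$ is bounded, (12) concludes the proof. ∎

### 3.8. Proof of Lemma 3.5

Let $M=\binom nd=nN/d$. Let $Y$ and $V$ be the matrices with columns $M^{-1/2}\,\mathbf 1\wedge U_k(\psi)$ and $M^{-1/2}U_k(\chi)$. Let $P$ be the projection on $\mathbf 1\wedge E$, which has rank $N$.

We have $\mathbf 1\wedge w=\mathbf 1\wedge\Pi w$, and $w\mapsto n^{-1/2}\,\mathbf 1\wedge w$ is an isometry on $E$. So $PY=Y$ and $Y^{\mathsf T}Y=\alpha W^{\mathsf T}W$. By (3),
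$$\mathcal{COV}^\phi=\alpha W^{\mathsf T}W+Y^{\mathsf T}PV+V^{\mathsf T}PY+V^{\mathsf T}V.$$

By Lemma 3.1, the columns of $V$ satisfy the hypothesis of Lemma 4.2 with this $M$. Part (a) gives $\mathbb E\|PV\|^2\to0$. As $\|Y\|=O_{\mathbb P}(1)$ by Lemma 3.3, the cross terms tend to zero.

Lemma 3.1 with $B=\mathbf I$ shows that $(V^{\mathsf T}V)_{kk}-(\beta-\alpha)$ and $|y_k|^2-1$ are $O(n^{-1/2})$ in every $L^r$. The maxima over $k$ of their absolute values therefore tend to zero in $L^1$. Lemma 4.2(b) then gives $\mathbb E\|\mathbf D_0(V^{\mathsf T}V)\|\to0$. This proves the first claim, and taking diagonal parts proves the second. ∎

### 3.9. Proof of Proposition 2.3

Condition on the laws $\mu_{ik}$. None of the constants below depends on them.

Among any $\kappa+1$ arguments of $\phi(\mathsf X_I(k))$, two have the same law. Integrating these arguments therefore gives zero. In particular $\mathbb EU_k(\phi)=0$, and the first claim follows from the independence of the columns.

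For the same reason, $\phi(\mathsf X_I(k))$ has only Hoeffding components with $|K|\ge d-\kappa$. Each such $K$ lies in at most $n^\kappa$ sets $I$. If $B$ has columns $B_I$, Lemma 4.1 gives
$$\|BU_k(\phi)\|_r^2\le C_r\sum_{|K|\ge d-\kappa}\Big(\sum_{I\supset K}|B_I|\Big)^2\le C_r'\,n^\kappa\|B\|_{\rm F}^2.$$
Now apply Lemma 4.2(b) to the bounded vectors $\binom nd^{-1/2}U_k(\phi)$, with $M=n^{d-\kappa}$. ∎

## 4. Appendix

### 4.1. Marčenko–Pastur distributions

With $\lambda_\pm=(1\pm\sqrt q)^2$, let
$$\mathbb{MP}_q=\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi qx}\,\mathbb 1_{[\lambda_-,\lambda_+]}(x)\,dx+(1-q^{-1})_+\,\delta_0.$$
As in [BE], $\mathbb{MP}_q^{a,b}$ is its image under $x\mapsto ax+b$.

The probability measure $\nu=q\,\mathbb{MP}_q+(1-q)\delta_0$ is the free Poisson law of rate $q$. Classically, its Cauchy transform $G(z)=\int(z-x)^{-1}\nu(dx)$ satisfies
$$z=\frac1{G(z)}+\frac q{1-G(z)}\qquad(z\in\mathbb C\setminus[0,\lambda_+]),\tag{13}$$
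and decreases from $1/(1+\sqrt q)$ to $0$ on $(\lambda_+,\infty)$. Substituting $G=1/(1+q\omega)$ in (13) shows that
$$\mathcal L_q^{-1}(x)=\frac{1-G(x)}{q\,G(x)}\qquad(x>\lambda_+).$$

### 4.2. Moments of degenerate sums

Let $X_1,\dots,X_n$ be independent, and let $\mathbb E_i$ denote integration in $X_i$. An integrable function $\xi$ of these variables is the sum of its *Hoeffding components* $\prod_{i\in K}(1-\mathbb E_i)\prod_{i\notin K}\mathbb E_i\,\xi$, for $K\subset[n]$. The component indexed by $K$ has $L^r$ norm at most $2^{|K|}\|\xi\|_r$. The following inequality is standard.

**Lemma 4.1.** *For $|K|\le j$, let $\xi_K$ be a function of $(X_i)_{i\in K}$ with values in a Euclidean space, such that $\mathbb E_i\xi_K=0$ for all $i\in K$. Then for $r\ge2$,*
$$\Big\|\sum_K\xi_K\Big\|_r^2\le C_{r,j}\sum_K\|\xi_K\|_r^2.$$

*Proof.* We may assume that all $K$ have size $j$. We use induction on $j$, the case $j=0$ being trivial. The sums $\zeta_i=\sum_{\max K=i}\xi_K$ are martingale differences. Burkholder's inequality in Hilbert space and Minkowski's inequality give $\|\sum_i\zeta_i\|_r^2\le C_r\sum_i\|\zeta_i\|_r^2$. Apply the induction hypothesis to $\zeta_i$ conditionally on $X_i$, and then Minkowski's inequality in $L^{r/2}$. ∎

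### 4.3. Matrices with independent columns

For independent positive semidefinite $l\times l$ matrices $T_k$, a form of Rudelson's inequality [T, Theorem 5.1] gives, with $C$ universal,
$$\mathbb E\Big\|\sum_kT_k\Big\|\le2\Big\|\sum_k\mathbb ET_k\Big\|+C\log(2l)\,\mathbb E\max_k\|T_k\|.\tag{14}$$
Part (b) below adapts a decoupling argument from [V].

**Lemma 4.2.** *Let all dimensions be bounded by a fixed power of $n$. Let $V$ have independent columns $v_1,\dots,v_p$ with $\|Bv_k\|_r\le C_r\|B\|_{\rm F}/\sqrt M$ for all $B$ and all $r\ge2$.*

*(a) For every $\varepsilon>0$, we have $\mathbb E\|BV\|^2\le C_\varepsilon\,(p\|B\|^2+n^\varepsilon\|B\|_{\rm F}^2)/M$.*

*(b) If $p/M=O(n^{-\delta})$ for some $\delta>0$, and $\mathbb E\max_k|v_k|^2=O(1)$, then $\mathbb E\|\mathbf D_0(V^{\mathsf T}V)\|\to0$.*

*Proof.* (a) Use (14) with $T_k=Bv_kv_k^{\mathsf T}B^{\mathsf T}$. We have $\|\mathbb ET_k\|\le C\|B\|^2/M$ and $\mathbb E\max_k\|T_k\|\le C_r\,p^{1/r}\|B\|_{\rm F}^2/M$. Take $r$ large.

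(b) Let $S$ be an independent uniform random subset of $[p]$, and $P_S$ the coordinate projection. Then
$$\mathbf D_0(V^{\mathsf T}V)=4\,\mathbb E_S[P_SV^{\mathsf T}VP_{S^c}].$$
Condition on $S$ and on the columns in $S$. Apply (a) to the remaining columns with $B=P_SV^{\mathsf T}$, which satisfies $\|B\|_{\rm F}^2\le p\|B\|^2$. The finite number $x=\mathbb E\|\mathbf D_0(V^{\mathsf T}V)\|$ then obeys
$$x^2\le Cn^{-\delta/2}\,\mathbb E\|V\|^2\le C'n^{-\delta/2}(1+x).$$
Hence $x\to0$. ∎

### 4.4. The matrix Efron–Stein inequality

The following is [PMT, Theorem 4.2].

**Lemma 4.3.** *Let $A$ be a bounded symmetric matrix-valued function of independent random vectors $y_1,\dots,y_p$. Obtain $A^{(k)}$ by replacing $y_k$ with an independent copy, and define the variance proxy*
$$\mathcal V=\tfrac12\sum_k\mathbb E\big[(A-A^{(k)})^2\,\big|\,y_1,\dots,y_p\big].$$
*Then for every integer $r\ge1$,*
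$$\mathbb E\operatorname{Tr}(A-\mathbb EA)^{2r}\le(4r-2)^r\,\mathbb E\operatorname{Tr}\mathcal V^r.$$
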